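# Sharp misclassification excess risk bounds for 1-bit matrix completion with unbounded entries and arbitrary sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of binary entries generated from an unknown $m_1\times m_2$ matrix of rank $r$. Under a low-noise condition, Mai (2023) obtained the misclassification excess risk bound $C_\gamma\, r(m_1+m_2)/n$ for uniform sampling and entries bounded by $\gamma$. We show that neither restriction is needed. A single estimator attains $C\,c\,r(m_1+m_2)/n$, where $c$ is the low-noise parameter and $C$ is universal, for every sampling distribution and every matrix of rank $r$. The bound also holds with high probability and extends to misspecified models. A matching lower bound determines the minimax risk in all parameters of the problem. We also prove that, over its usual tuning range, nuclear-norm penalization has a constant $C_\gamma$ that is exponential in $\gamma$. The improvement is statistical: we know no polynomial-time algorithm for our estimator.

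## 1 Introduction

Matrix completion asks for the missing entries of a partly observed matrix. It becomes feasible when the matrix has low rank (Candès and Recht, 2009; Koltchinskii et al., 2011). In voting, survey and rating data, the observations are often signs. Davenport et al. (2014) modelled such data by letting the observation at position $\omega$ equal $+1$ with probability $f(X^*_\omega)$, where $f$ is a link function and $X^*$ has low rank. This is the 1-bit matrix completion problem.

Predicting a new sign is a classification problem. A rule $\eta$ has risk $R(\eta)=\mathbb P(Y\ne\eta_\omega)$, and it is judged by the excess of this risk over that of the Bayes rule. Large entries of $X^*$ make the labels less noisy, so one would not expect them to make prediction much harder. They do flatten the likelihood, however, and the known logarithm-free fast rates deteriorate as the entries grow. This paper removes that deterioration.

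### Related works and contributions

Write $d=m_1+m_2$, let $r$ be the rank of $X^*$, and let $n$ be the sample size. When $\|X^*\|_\infty\le\gamma$, the squared estimation rate $\sqrt{rd/n}$ of Davenport et al. (2014) and Cai and Zhou (2013) was improved to $rd\log(d)/n$ by Klopp et al. (2015), and to $rd/n$ by Alaya and Klopp (2019). These results use the curvature of the logistic loss on $[-\gamma,\gamma]$, so their constants are exponential in $\gamma$.

For misclassification, Cottet and Alquier (2018) and Alquier et al. (2019) obtained fast rates with the hinge loss. Those rates contain a logarithm and involve the rank of the sign matrix, which can be much larger than $r$. Our starting point is Theorem 3 of Mai (2023). Using a comparison inequality of Bartlett et al. (2006), it bounds the excess risk of nuclear-norm penalized logistic regression by $C_\gamma rd/n$, under uniform sampling and a low-noise condition.

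Other methods avoid the exponential constant at the price of a logarithm. Mai (2024) proved a squared Hellinger rate of order $(rd/n)\log(1+n\|X^*\|_F/\sqrt{2r})$ for a fractional posterior. The general theorem of Baraud and Chen (2020) gives $(rd/n)(1+\log_+(n/rd))$, with no condition on the entries or on the sampling. Hanneke, Wang and Xu (2026) removed the logarithm for VC classes under Tsybakov noise with a fixed finite exponent. The low-noise condition considered here is the endpoint that their theorem excludes, and there the logarithm is necessary for general VC classes (Massart and Nédélec, 2006).

We make three contributions.

1. We prove the squared Hellinger rate $rd/n$ and the excess risk rate $c\,rd/n$ with universal constants. There is no logarithm, no bound on the entries and no assumption on the sampling distribution (Theorems 1 and 3).
2. We determine the minimax excess risk as a function of $(m_1,m_2,n,r,\gamma,c)$, up to universal constants (Theorem 4).
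3. We show that this rate is attained neither by nuclear-norm penalization with its usual tuning, nor by any argument that uses only the sign pattern and the margin (Propositions 1 and 2).

The estimator combines two existing ideas. One is $\rho$-estimation (Baraud et al., 2017; Baraud and Birgé, 2018). The other is the majority-of-three rule of Aden-Ali et al. (2024), whose sharp moment analysis is due to Rawal and Zhivotovskiy (2026). The main new ingredient is a logarithm-free local complexity bound for truncated polynomials (Lemma 2).

### Notation and organization of the paper

Let $[k]=\{1,\dots,k\}$ and $\operatorname{sign}(0)=1$. The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. For vectors, $\|\cdot\|$ is the Euclidean norm. Put $r(X)=\max\{\operatorname{rank}(X),1\}$. The letter $C$ denotes a universal constant that may change between occurrences, while $C_0,C_1,\dots$ are fixed universal constants.

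Section 2 describes the model, the estimator and its estimation error. Section 3 contains the classification results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Model and Method

### 2.1 One-bit matrix completion

We observe $n\ge3$ i.i.d. pairs $(\omega_i,Y_i)$ with $Y_i\in\{-1,1\}$ and
$$
\omega_i\sim\Pi,\qquad \mathbb P(Y_i=1\mid\omega_i)=P_{\omega_i}.
$$
Here $\Pi$ is an arbitrary unknown distribution on $[m_1]\times[m_2]$, and $P\in[0,1]^{m_1\times m_2}$ is arbitrary. The model is *well specified with rank at most $r$* if $P=f(X^*)$ entrywise, with $r(X^*)\le r$.

Throughout, the link $f:\mathbb R\to(0,1)$ is twice continuously differentiable, $f'>0$, $f(0)=1/2$, and both $\log f$ and $\log(1-f)$ are concave. The logistic and probit links are examples. No constant below depends on $f$.

Put $f_1=f$ and $f_{-1}=1-f$. Take three disjoint blocks of $N=\lfloor n/3\rfloor$ observations. On one block, define
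$$
T(X,X')=\sum_{i=1}^N\tanh\Big(\frac14\log\frac{f_{Y_i}(X'_{\omega_i})}{f_{Y_i}(X_{\omega_i})}\Big),
$$
$$
\Upsilon(X)=\sup_{X'}\big\{T(X,X')-\Lambda r(X')d\big\}+\Lambda r(X)d .
$$
The matrices range over all of $\mathbb R^{m_1\times m_2}$, and $\Lambda$ is a universal constant fixed in Lemma 5. By a fixed deterministic rule, choose $\tilde X$ with $\Upsilon(\tilde X)\le\inf\Upsilon+1$. This is a penalized $\rho$-estimator.

The three blocks give independent copies $\tilde X^{(1)},\tilde X^{(2)},\tilde X^{(3)}$. Our estimator and classifier are
$$
\hat X_\omega=\operatorname{median}\big(\tilde X^{(1)}_\omega,\tilde X^{(2)}_\omega,\tilde X^{(3)}_\omega\big),\qquad \hat\eta=\operatorname{sign}(\hat X).
$$
They use no knowledge of the rank, the size of the entries, the margin or $\Pi$.

For comparison, the estimator studied by Mai (2023) is
$$
\hat X^{nu\text{-}pen}\in\operatorname*{arg\,min}_{\|X\|_\infty\le\gamma}\big\{\mathcal L_n(X)+\lambda\|X\|_*\big\},\qquad
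\mathcal L_n(X)=\frac1n\sum_{i=1}^n\log\big(1+e^{-Y_iX_{\omega_i}}\big).
$$

### 2.2 On the estimation error

Without a bound on its entries, $X^*$ cannot be estimated uniformly in Frobenius norm. We therefore measure the error on the probability scale. Put
$$
h^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)},\qquad
\mathcal H^2(X)=\sum_\omega\Pi_\omega\,h^2\big(P_\omega,f(X_\omega)\big),
$$
and
$$
v_n=\inf_X\Big\{\mathcal H^2(X)+\frac{r(X)d}{n}\Big\}.
$$
If the model is well specified with rank at most $r$, then $v_n\le rd/n$.

**Theorem 1.** *For all $\Pi$ and $P$, we have $\mathbb E\,\mathcal H^2(\hat X)\le Cv_n$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal H^2(\hat X)\le C\Big(v_n+\frac{\log(1/\delta)}n\Big).
$$

For this model, Theorem 1 removes the logarithm from the bounds of Baraud and Chen (2020) and Mai (2024).

## 3 Misclassification excess risk bounds

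The Bayes classifier is $\eta^*=\operatorname{sign}(2P-1)$. Every sign matrix $\eta$ satisfies
$$
R(\eta)-R(\eta^*)=\sum_\omega\Pi_\omega\,|2P_\omega-1|\,\mathbf 1\{\eta_\omega\ne\eta^*_\omega\}.\tag{1}
$$
For a data-dependent rule, write $\operatorname{excess}(\hat\eta,\eta^*)=\mathbb ER(\hat\eta)-R(\eta^*)$.

### 3.1 Misclassification excess risk bound

We begin with a bound that needs no margin condition.

**Theorem 2.** *For all $\Pi$ and $P$, we have $\operatorname{excess}(\hat\eta,\eta^*)\le C\sqrt{v_n}$.*

**Remark 1.** In the well-specified case, the rate $\sqrt{rd/n}$ is also available from classical VC theory. We record it because the same estimator attains the faster rates below.

### 3.2 Improved bounds with low-noise assumption

We use the same condition as Mai (2023).

**Assumption (LN).** For some $c\ge1$, $\ \Pi\{\omega:0<|P_\omega-\tfrac12|<\tfrac1{2c}\}=0$.

The following is our main result.

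**Theorem 3.** *Suppose that (LN) holds and that the model is well specified with rank at most $r$. Whatever $\Pi$ and $\|X^*\|_\infty$ are,*
$$
\operatorname{excess}(\hat\eta,\eta^*)\le C\,c\,\frac{rd}{n}.
$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
R(\hat\eta)-R(\eta^*)\le C\,c\,\Big(\frac{rd}n+\frac{\log(1/\delta)}{n}\Big).
$$
*For an arbitrary $P$ satisfying (LN), both bounds hold with $v_n$ in place of $rd/n$.*

**Remark 2.** Compared with Theorem 3 of Mai (2023), the constant no longer depends on $\gamma$, the sampling is arbitrary, and the dependence on the margin is explicit. The last assertion covers a misspecified link, a direction proposed in the conclusion of that paper.

**Remark 3.** Suppose instead that $\Pi(0<|2P_\omega-1|<t)\le(ct)^\alpha$ for all $t>0$. Then
$$
\operatorname{excess}(\hat\eta,\eta^*)\le C\,c^{\alpha/(\alpha+2)}\,v_n^{(\alpha+1)/(\alpha+2)}.
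$$
This is the exponent of Hanneke, Wang and Xu (2026). Here $C$ does not depend on $\alpha$.

### 3.3 Sharp rate

In this subsection $f$ is logistic and $\Pi$ is uniform. Let $\mathcal K(r,\gamma,c)$ be the set of $X^*$ of rank at most $r$, with $\|X^*\|_\infty\le\gamma$, for which $P=f(X^*)$ satisfies (LN). The values $\gamma=\infty$ and $c=\infty$ mean that the corresponding restriction is absent. We assume $1/c\le\tanh(\gamma/2)$, since otherwise the class contains only the zero matrix.

**Theorem 4.** *Let $3\le n\le m_1m_2$, $1\le r\le\min(m_1,m_2)$, $\gamma\in(0,\infty]$ and $c\in(1,\infty]$. Put*
$$
\psi_n=\min\Big\{\tanh\frac\gamma2,\ \sqrt{\frac{rd}n},\ c\,\frac{rd}n\Big\}.
$$
*Then, with the infimum taken over all classifiers,*
$$
\frac{\psi_n}{512}\le\inf_{\check\eta}\sup_{\mathcal K(r,\gamma,c)}\operatorname{excess}(\check\eta,\eta^*)\le\sup_{\mathcal K(r,\gamma,c)}\operatorname{excess}(\hat\eta,\eta^*)\le C\psi_n .
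$$

Thus the factor $c$ in Theorem 3 is necessary, and the order of the minimax risk does not depend on $\gamma$ once $\gamma\ge1$. Nuclear-norm penalization behaves differently.

**Proposition 1.** *There is a universal $C_1$ with the following property. Let $s\ge1$ be an integer, $m_1=m_2=m=8^s$, $n=m^2/2$ and $\gamma=4s$. There is $X^*\in\mathcal K(2s+1,\gamma,3)$ such that*
$$
\operatorname{excess}\big(\operatorname{sign}(\hat X^{nu\text{-}pen}),\eta^*\big)\ge\frac{m^{-2/3}}{10}
\qquad\text{whenever}\qquad\frac{C_1}{\sqrt{nm}}\le\lambda\le\frac1{C_1m}.
$$

**Remark 4.** On this example Theorem 3 gives $C\log(m)/m$, so the gain is polynomial in $m$. Equivalently, a bound $C_\gamma rd/n$ for such $\lambda$ requires $C_\gamma\ge2^{\gamma/4}/(20(\gamma+2))$. For large $m$, the range contains the usual choice $\lambda\asymp\sqrt{\log(d)/(nm)}$. We make no claim outside this range.

The next result shows that Theorem 3 needs the link structure, and not only the low-rank sign pattern.

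**Proposition 2.** *Let $m_1=m_2=m$ be even and sufficiently large, and let $n=m^2/2$. Consider all $P\in\{1/4,3/4\}^{m\times m}$ whose Bayes classifier is the sign of a matrix of rank at most $3$. The minimax excess risk over this class is at least $d\log(m)/(40n)$.*

## 4 Conclusion

Under low noise, 1-bit matrix completion admits the excess risk $c\,rd/n$, up to a universal constant, for all sampling distributions and all magnitudes of the entries. Under uniform sampling, one estimator is minimax simultaneously in the rank, the entrywise bound and the margin.

Our estimator is defined by a nonconvex problem, and we have not optimized the constants. Whether a polynomial-time method can satisfy Theorem 3 remains open.

## Appendix A. Proofs

Besides symmetrization, contraction, Dudley's entropy integral and the inequalities of Le Cam and Fano, we use three published results.

**(W)** (Warren, 1968.) Let $G_1,\dots,G_t$ be real polynomials of degree at most $k$ in $D\le t$ variables. Then $(\mathbf 1\{G_j(\theta)>0\})_{j\le t}$ takes at most $(4ekt/D)^D$ values. Warren counts patterns without zeros. Our form follows by choosing one witness for each value and subtracting a small positive constant from every $G_j$. Srebro et al. (2004) applied this bound to low-rank matrix prediction.

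**(T)** (Talagrand's inequality, in the form of Klein and Rio, 2005.) Let $Z=\sup_\theta\sum_i\zeta_i(\theta)$, where the processes $\zeta_i$ are independent and centred, $|\zeta_i|\le1$, and $\sup_\theta\sum_i\operatorname{Var}\zeta_i(\theta)\le u$. Then $\mathbb P(Z>2\mathbb EZ+\sqrt{2ux}+4x)\le e^{-x}$.

**(L)** (Latała, 2005.) An $m\times m$ matrix with i.i.d. centred entries of fourth moment at most $4$ has expected operator norm at most $C\sqrt m$.

### A.1 A local complexity bound without logarithms

The first lemma is the sampling argument of Dudley (1978), combined with (W).

**Lemma 1.** *Let $G$ be a random polynomial of degree at most $k$ on $\mathbb R^D$, and let $\pi\in(0,1]$. Suppose that $\theta_1,\dots,\theta_J$ satisfy*
$$
\mathbb P\big(\mathbf 1\{G(\theta_a)>0\}\ne\mathbf 1\{G(\theta_b)>0\}\big)\ge\pi\qquad(a\ne b).
$$
*Then $\log J\le2D\log(16ek/\pi)$.*

*Proof.* Take $t=D+\lfloor2\log J/\pi\rfloor$ independent copies of $G$. Since $\binom J2e^{-\pi t}<1$, some realization distinguishes all pairs. With $x=\log J/D$, (W) gives
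$$
e^x\le4ek(1+2x/\pi)\le(16ek/\pi)\,e^{x/2}.\qquad\square
$$

For the next two lemmas, let $\Delta_i$ be finitely many polynomials of degree at most two on $\mathbb R^D$. Let $\phi_i$ be continuous nondecreasing functions with $|\phi_i(z)|\le\min(|z|,1)$. Put
$$
F_i(\theta)=\min(|\Delta_i(\theta)|,1),\qquad\Phi_i(\theta)=\phi_i(\Delta_i(\theta)).
$$
Let $\xi_i$ be independent uniform signs.

**Lemma 2.** *If $\|F(\theta)\|\le\sigma$ on a nonempty set $\Theta\subset\mathbb R^D$, then*
$$
\mathbb E\sup_{\Theta}\Big|\sum_i\xi_i\Phi_i(\theta)\Big|\le C\sigma\sqrt D .
$$
*The same bound holds with $F_i^2$ in place of $\Phi_i$.*

*Proof.* We may assume $\sigma>0$. Fix $\epsilon\in(0,1]$.

*Step 1: covering $F(\Theta)$.* Consider pairs $(i,s)$ with $s\in(0,1)$. Let $\mu$ be $\sigma^{-2}$ times the product of counting measure and Lebesgue measure, and let $\mathcal P$ be a Poisson process with this finite intensity. The set
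$$
S_\theta=\{(i,s):s<\Delta_i(\theta)^2\}
$$
has $\mu(S_\theta)=\|F(\theta)\|^2/\sigma^2\le1$. Let $O_\theta$ be the event that $\mathcal P$ meets $S_\theta$.

Suppose that $\|F(\theta)-F(\theta')\|\ge\epsilon\sigma$. Then
$$
\mu(S_\theta\triangle S_{\theta'})=\sigma^{-2}\sum_i\big|F_i(\theta)^2-F_i(\theta')^2\big|\ge\epsilon^2.
$$
Consider the event that $S_\theta\cup S_{\theta'}$ contains exactly one point of $\mathcal P$, and that this point lies in the symmetric difference. It shows that
$$
\mathbb P(O_\theta\triangle O_{\theta'})\ge\epsilon^2e^{-2}\ge\epsilon^2/8.\tag{2}
$$

We now approximate $O_\theta$ by a single polynomial inequality. Put $k=1+\lceil32/\epsilon^2\rceil$ and
$$
G(\theta)=\sum_{(i,s)\in\mathcal P}\Big(\frac{\Delta_i(\theta)^2}{s}\Big)^k-1 .
$$
This polynomial has degree at most $4k$, however many points $\mathcal P$ has. On $O_\theta$ we have $G(\theta)>0$. The points outside $S_\theta$ contribute to the sum an amount with mean
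$$
\sigma^{-2}\sum_{i:\,0<|\Delta_i(\theta)|<1}\int_{\Delta_i(\theta)^2}^1\Big(\frac{\Delta_i(\theta)^2}s\Big)^kds\le\frac{\|F(\theta)\|^2}{\sigma^2(k-1)}\le\frac{\epsilon^2}{32}.
$$
By Markov's inequality, $\mathbb P(O_\theta\triangle\{G(\theta)>0\})\le\epsilon^2/32$. Together with (2), this shows that $G$ distinguishes $\theta$ from $\theta'$ with probability at least $\epsilon^2/16$.

Apply Lemma 1 to a maximal separated set. It follows that $F(\Theta)$ contains an $\epsilon\sigma$-net of size at most $\exp(CD\log(e/\epsilon))$.

*Step 2: covering $\Phi(\Theta)$.* Fix a net point $a$, and consider those $\theta\in\Theta$ with $\|F(\theta)-a\|\le\epsilon\sigma$. Let $\bar\Phi_i(\theta)$ be the projection of $\Phi_i(\theta)$ onto $[-a_i,a_i]$. Since $|\Phi_i|\le F_i$, we have $\|\Phi(\theta)-\bar\Phi(\theta)\|\le\epsilon\sigma$.

If $a=0$, all the vectors $\bar\Phi(\theta)$ vanish. Otherwise, draw $i$ with probability $a_i^2/\|a\|^2$, and then draw $t$ uniformly from $(-a_i,a_i)$. The condition $\bar\Phi_i(\theta)>t$ is equivalent to $\Delta_i(\theta)>\tau$ for some $\tau=\tau(i,t)\in[-\infty,\infty]$. This is the positivity of a polynomial of degree at most two, taken constant when $\tau$ is infinite. It distinguishes $\theta$ from $\theta'$ with probability
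$$
\sum_i\frac{a_i|\bar\Phi_i(\theta)-\bar\Phi_i(\theta')|}{2\|a\|^2}\ge\frac{\|\bar\Phi(\theta)-\bar\Phi(\theta')\|^2}{4\sigma^2}.
$$
By Lemma 1, the vectors $\bar\Phi(\theta)$ have an $\epsilon\sigma$-net of size at most $\exp(CD\log(e/\epsilon))$.

Hence $\Phi(\Theta)$, which lies in the ball of radius $\sigma$, is covered by $\exp(CD\log(e/\epsilon))$ balls of radius $2\epsilon\sigma$. Dudley's integral gives the first claim.

For the second claim, write $\min(z^2,1)$ as the difference of $\min(z_+^2,1)$ and $-\min(z_-^2,1)$. Both are admissible choices of $\phi_i$. $\square$

**Lemma 3.** *Let $B_i$ be independent Bernoulli variables with means $p_i$. For $u,x>0$, with probability at least $1-e^{-x}$, every $\theta$ with $\sum_ip_i(1-p_i)F_i(\theta)^2\le u$ satisfies*
$$
\sum_i(B_i-p_i)\Phi_i(\theta)\le C\big(\sqrt{u(D+x)}+D+x\big).
$$

*Proof.* Let $\Theta$ be the set of such $\theta$, assumed nonempty, and let $Z$ be the supremum of the left side over $\Theta$. Take independent copies $B_i'$ and put $\chi_i=|B_i-B_i'|$. Then $\mathbb E\chi_i=2p_i(1-p_i)$, and $(B_i-B'_i)_i$ has the law of $(\xi_i\chi_i)_i$.

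Let $\hat\sigma^2=\sup_\Theta\sum_i\chi_iF_i^2$. Apply Lemma 2, conditionally on $\chi$, to the indices with $\chi_i=1$. This gives $\mathbb EZ\le C\sqrt D\,\mathbb E\hat\sigma$. Symmetrization and the second part of Lemma 2 give
$$
\mathbb E\hat\sigma^2\le2u+2\,\mathbb E\sup_\Theta\Big|\sum_i\xi_i\chi_iF_i^2\Big|\le2u+C\sqrt D\,(\mathbb E\hat\sigma^2)^{1/2}.
$$
Therefore $\mathbb E\hat\sigma^2\le C(u+D)$, and $\mathbb EZ\le C(\sqrt{uD}+D)$. Now apply (T). $\square$

### A.2 The error at the observed positions

Let $g=\log(f/(1-f))$. Part (a) below is a version of the basic inequality of $\rho$-estimation (Baraud and Birgé, 2018).

**Lemma 4.** *Fix $p\in[0,1]$ and $x_0\in\mathbb R$. For $z\in\mathbb R$, put $x_1=x_0+z/g'(x_0)$, $h_j=h(p,f(x_j))$, and*
$$
t_y=\tanh\Big(\frac14\log\frac{f_y(x_1)}{f_y(x_0)}\Big),\qquad y=\pm1 .
$$

*(a) We have $pt_1+(1-p)t_{-1}\le\frac52h_0^2-\frac14h_1^2$.*

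*(b) The function $\phi(z)=(t_1-t_{-1})/4$ is continuous and nondecreasing, and $|\phi(z)|\le\min(|z|,1)$.*

*(c) We have $p(1-p)\min(z^2,1)\le324(h_0^2+h_1^2)$.*

*Proof.* (a) Consider the unit vectors $a=(\sqrt{f_y(x_0)})_y$, $b=(\sqrt{f_y(x_1)})_y$ and $w=(\sqrt p,\sqrt{1-p})$. Put $s=(a+b)/2$, so that $t_y=(b_y-a_y)/(2s_y)$. Note that $\|w-a\|^2=2h_0^2$ and $\|w-b\|^2=2h_1^2$. Expanding $w_y^2$ around $s_y$ and using $|t_y|\le1$,
$$
\sum_yw_y^2t_y\le\frac{\|b\|^2-\|a\|^2}4+\langle w-s,b-a\rangle+\|w-s\|^2\le h_0^2-h_1^2+\frac{(h_0+h_1)^2}2.
$$
The last term is at most $\frac32h_0^2+\frac34h_1^2$.

(b) The concavity assumptions give $-f\le f(1-f)f''/(f')^2\le1-f$. Hence
$$
(1/g')'=1-2f-f(1-f)f''/(f')^2\in[-1,1].
$$
For $|z|\le1/2$, it follows that $g'(x_1)/g'(x_0)\in[2/3,2]$. Integrating, and using the monotonicity of $g$ when $|z|>1/2$, we obtain
$$
\tfrac13\min(|z|,1)\le\min\big(|g(x_1)-g(x_0)|,1\big)\le2\min(|z|,1).\tag{3}
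$$
Both $t_1$ and $-t_{-1}$ are continuous and increasing in $z$, and they vanish at $0$. Since $|\tanh u|\le\min(|u|,1)$, we have $|t_1-t_{-1}|\le\min(|g(x_1)-g(x_0)|/4,\,2)$. With (3), this proves (b).

(c) We may assume $0<p<1$. For $q\in(0,1)$, let $u$ be the absolute difference between the log-odds of $p$ and of $q$. Then
$$
2h^2(p,q)\ge1-(1-h^2(p,q))^2=\Big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\Big)^2\ge p(1-p)(1-e^{-u/2})^2 .
$$
As $1-e^{-u/2}\ge\min(u,1)/3$, we get $p(1-p)\min(u^2,1)\le18h^2(p,q)$. Apply this to $q=f(x_0)$ and $q=f(x_1)$. The triangle inequality gives
$$
p(1-p)\min\big(|g(x_1)-g(x_0)|^2,1\big)\le36(h_0^2+h_1^2),
$$
and (3) completes the proof. $\square$

We now work on one block, and write $H(X)=\sum_{i=1}^Nh^2(P_{\omega_i},f(X_{\omega_i}))$.

**Lemma 5.** *There is a universal choice of $\Lambda$ with the following property. For every fixed $\bar X$ and $x\ge0$, with probability at least $1-e^{-x}$,*
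$$
H(\tilde X)+r(\tilde X)d\le C_2\big(H(\bar X)+r(\bar X)d+x\big).
$$

*Proof.* Condition on $\omega_1,\dots,\omega_N$. Write the matrices of rank at most $r$ as $X=U_1U_2^\top$, with $\theta=(U_1,U_2)\in\mathbb R^{rd}$. Then
$$
\Delta_i(\theta)=g'(\bar X_{\omega_i})\,(X_{\omega_i}-\bar X_{\omega_i})
$$
is a polynomial of degree at most two. Let $\phi_i$ be given by Lemma 4(b) with $x_0=\bar X_{\omega_i}$. With $B_i=\mathbf 1\{Y_i=1\}$ and $p_i=P_{\omega_i}$,
$$
Z(X):=T(\bar X,X)-\mathbb ET(\bar X,X)=4\sum_i(B_i-p_i)\Phi_i(\theta).
$$
By Lemma 4(c), $\sum_ip_i(1-p_i)F_i(\theta)^2\le324(H(X)+H(\bar X))$.

For $r\ge1$ and $j\ge0$, put $u_{r,j}=2^jrd$. Apply Lemma 3 with $u=324u_{r,j}$ and with $x+r+j$ in place of $x$. The failure probabilities sum to less than $e^{-x}$. Outside the failure events, every $X$ with $r(X)=r$ and $H(X)+H(\bar X)\le u_{r,j}$ satisfies
$$
Z(X)\le\frac{u_{r,j}}{32}+C(rd+x+j)\le\frac{u_{r,j}}{16}+C(rd+x).
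$$
The smallest admissible $j$ has $u_{r,j}\le2(H(X)+H(\bar X))+rd$. Adding the bound on the mean from Lemma 4(a), we obtain, simultaneously for all $X$,
$$
T(\bar X,X)\le3H(\bar X)-\tfrac18H(X)+C_0\big(r(X)d+x\big).\tag{4}
$$

Set $\Lambda=C_0+1$. By (4),
$$
\Upsilon(\bar X)\le3H(\bar X)+C_0x+\Lambda r(\bar X)d.
$$
Since $T$ is antisymmetric, taking $X'=\bar X$ in the definition of $\Upsilon(\tilde X)$ and using (4) gives
$$
\Upsilon(\tilde X)\ge\tfrac18H(\tilde X)+r(\tilde X)d-3H(\bar X)-C_0x-\Lambda r(\bar X)d .
$$
The lemma follows from $\Upsilon(\tilde X)\le\Upsilon(\bar X)+1$. $\square$

### A.3 Proof of Theorem 1

We adapt the level-set argument of Aden-Ali et al. (2024) and the moment recursion of Rawal and Zhivotovskiy (2026). Those papers treat binary classifiers with no training error in a fixed class. Here the loss is real-valued, the training error is nonzero, and the rank is random.

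Let $\nu$ be the product of $\Pi$ and the uniform law on $(0,1)$. Define
$$
A_X=\big\{(\omega,s):s<h^2(P_\omega,f(X_\omega))\big\},\qquad\text{so that}\quad\nu(A_X)=\mathcal H^2(X).
$$
The function $h^2(p,\cdot)$ is convex, and $f$ is continuous and increasing. Therefore
$$
(\omega,s)\notin A_X\iff X_\omega\in I_{\omega,s},\tag{5}
$$
where $I_{\omega,s}$ is a closed interval, possibly empty or unbounded.

Fix $\bar X$, and put $V=N\mathcal H^2(\bar X)+r(\bar X)d\ge2$.

**Lemma 6.** *Let $E$ be an event of positive probability determined by the block, and let $q_E(z)=\mathbb P(z\in A_{\tilde X}\mid E)$. Then*
$$
\int q_E^{3/2}\,d\nu\le C_3\,\frac{V+\log(1/\mathbb P(E))}N .
$$

*Proof.* Put $\ell=\log(1/\mathbb P(E))$ and $V_E=V+\ell$. By Jensen's inequality, a random variable $W$ satisfies
$$
\mathbb E[W\mid E]\le\log\mathbb Ee^W+\ell.\tag{6}
$$
Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{H(\bar X)}\le e^{2V}$. By Lemma 5, the variable
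$$
W_0=\frac{H(\tilde X)+r(\tilde X)d}{C_2}-H(\bar X)-r(\bar X)d
$$
has $\mathbb Ee^{W_0/2}\le2$. Two applications of (6) yield
$$
\mathbb E\big[H(\tilde X)+r(\tilde X)d\mid E\big]\le CV_E.\tag{7}
$$

Attach independent uniform variables $s_i$ to the block, and put $Z_i=(\omega_i,s_i)$. Let $Z'_1,\dots,Z'_N$ be an independent sample from $\nu$. Fix a measurable set $S$. Let $M_X$ and $M'_X$ count the $Z_i$ and the $Z'_i$, respectively, that lie in $A_X\cap S$. Let $K$ count how many of all $2N$ points lie in $S$. Then
$$
\mathbb E[M'_{\tilde X}\mid E]=N\int_Sq_E\,d\nu,\qquad
\mathbb E[M_{\tilde X}\mid E]\le\mathbb E[H(\tilde X)\mid E],\qquad
\mathbb E[K\mid E]\le4N\nu(S)+\ell.\tag{8}
$$
The last inequality follows from (6).

Put $\Gamma(D,K)=D\log(8e^2(1+2K/D))$. By (5), the membership of each point in $A_X$ is decided by at most two quadratic inequalities in the factors of $X$. Use (W) with $D=rd$ and $t=D+2K$. It shows that the sets $A_X\cap S$ with $r(X)=r$ have at most $\exp(\Gamma(rd,K)-rd)$ traces on the $2N$ points.

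We next use shifted symmetrization (compare Zhivotovskiy and Hanneke, 2018). Swap each pair $(Z_i,Z'_i)$ independently with probability $1/2$. This preserves $K$ and the joint law of the points. For a fixed trace, the mean of $\exp((M'_X-3M_X)/2)$ over the swaps is a product of factors equal to $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$. Each factor is at most $1$. Summing over traces and ranks gives
$$
\mathbb E\exp\sup_X\Big\{\frac{M'_X-3M_X}2-\Gamma(r(X)d,K)\Big\}\le\sum_{r\ge1}e^{-rd}\le1 .
$$
Apply (6) to this supremum. The function $\Gamma$ is jointly concave and increasing in each variable. By (7), (8) and Jensen's inequality,
$$
N\int_Sq_E\,d\nu\le CV_E+2\Gamma\big(CV_E,\,4N\nu(S)+V_E\big)\le CV_E\Big(1+\log\Big(1+\frac{N\nu(S)}{V_E}\Big)\Big).
$$

For $t\in(0,1)$, take $S=\{q_E>t\}$ and $y=N\nu(S)/V_E$. Then
$$
ty\le C(1+\log(1+y))\le C\max(1,y)^{1/5},
$$
so $y\le Ct^{-5/4}$. Consequently,
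$$
\int q_E^{3/2}d\nu=\frac32\int_0^1t^{1/2}\,\nu(q_E>t)\,dt\le\frac{CV_E}N\int_0^1t^{-3/4}dt.\qquad\square
$$

To prove the theorem, put $q_0=1$ and
$$
q_j=q_j(z_1,\dots,z_j)=\mathbb P(z_1,\dots,z_j\in A_{\tilde X}),\qquad
w_j=q_j^{3/2}\big(V+\log(1/q_j)\big)^{-j},
$$
with $w_j=0$ when $q_j=0$. If $q_{j-1}>0$, take $E=\{z_1,\dots,z_{j-1}\in A_{\tilde X}\}$. Then $q_j=q_{j-1}q_E(z_j)\le q_{j-1}$, so Lemma 6 gives
$$
\int w_j\,d\nu(z_j)\le\frac{C_3}N\,w_{j-1}.
$$
This inequality is trivial if $q_{j-1}=0$. By induction, $\int w_k\,d\nu^{\otimes k}\le(C_3/N)^k$ for every $k\ge1$.

For $\ell\ge0$ we have $(V+\ell)^k\le(V+2k)^ke^{\ell/2}$, and hence $q_k^2\le(V+2k)^kw_k$. By independence of the blocks,
$$
\mathbb E\,\nu\big(A_{\tilde X^{(1)}}\cap A_{\tilde X^{(2)}}\big)^k=\int q_k^2\,d\nu^{\otimes k}\le\Big(\frac{C_3(V+2k)}N\Big)^k .
$$

If two of three numbers lie in an interval, so does their median. By (5), each point of $A_{\hat X}$ therefore lies in at least two of the sets $A_{\tilde X^{(a)}}$. Minkowski's inequality gives
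$$
\big(\mathbb E[\mathcal H^2(\hat X)^k]\big)^{1/k}\le3C_3(V+2k)/N .
$$
Choose $\bar X$ to attain the infimum defining $v_n$ within a factor of two. Since $N\ge n/5$, the right side is at most $C(v_n+k/n)$. Also $v_n\ge2/n$. Taking $k=1$ proves the expectation bound. Markov's inequality with $k=\lceil\log(1/\delta)\rceil$ proves the deviation bound. $\square$

### A.4 Proofs of Theorems 2 and 3

If $\hat\eta_\omega\ne\eta^*_\omega$, then $|2P_\omega-1|\le2|P_\omega-f(\hat X_\omega)|$. Since $|p-q|^2\le2h^2(p,q)$,
$$
\sum_\omega\Pi_\omega(2P_\omega-1)^2\,\mathbf 1\{\hat\eta_\omega\ne\eta^*_\omega\}\le8\mathcal H^2(\hat X).
$$
Theorem 2 follows from (1), the Cauchy–Schwarz inequality and Theorem 1.

Splitting (1) at a level $t>0$ gives
$$
R(\hat\eta)-R(\eta^*)\le t\,\Pi(0<|2P_\omega-1|<t)+\frac{8\mathcal H^2(\hat X)}t .
$$
Under (LN), the first term vanishes at $t=1/c$, so Theorem 3 follows from Theorem 1. For Remark 3, take $t=(v_n/c^\alpha)^{1/(\alpha+2)}$. $\square$

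### A.5 Proof of Theorem 4

For the logistic link, $2f(x)-1=\tanh(x/2)$. The upper bound therefore follows from (1) and Theorems 2 and 3.

For the lower bound, we apply Assouad's method, as in Massart and Nédélec (2006), to matrices with repeated columns, as in Koltchinskii et al. (2011). Assume without loss of generality that $m_1\ge m_2$. Put $\epsilon=rd/n$ and
$$
a=\min\Big\{\tanh\frac\gamma2,\ \max\Big(\frac1c,\frac{\min(1,\sqrt\epsilon)}2\Big)\Big\},\qquad
k=\Big\lfloor\min\Big(\frac{m_2}r,\frac{m_1m_2}{na^2}\Big)\Big\rfloor .
$$
Then $0<a<1$, $\ 1/c\le a\le\tanh(\gamma/2)$, and $k\ge1$.

Choose $r$ disjoint groups of $k$ columns. For $\sigma\in\{-1,1\}^{m_1\times r}$, let $X^\sigma_{ij}=2\sigma_{il}\operatorname{artanh}(a)$ if column $j$ belongs to group $l$. Set the remaining entries to zero. All these matrices lie in $\mathcal K(r,\gamma,c)$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Hellinger affinity between the two laws of the sample is
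$$
\Big(1-\frac{k}{m_1m_2}\big(1-\sqrt{1-a^2}\big)\Big)^n\ge\Big(1-\frac1n\Big)^n\ge\frac14 .
$$
By Le Cam's inequality, the two error probabilities of any test between them sum to at least $1/32$. Under the uniform prior on $\sigma$, each nonzero entry is thus misclassified with probability at least $1/64$.

The nonzero entries have total mass $rk/m_2\ge\frac14\min(1,\epsilon/a^2)$, because $d\le2m_1$. By (1), the average excess risk is at least $\min(a,\epsilon/a)/256$. Finally, $a\ge\psi_n/2$, and $a\le\max(1/c,\sqrt\epsilon)$ gives $\epsilon/a\ge\psi_n$. $\square$

### A.6 Proof of Proposition 1

*The matrix.* Assign to each $i\in[m]$ a vector $b_i\in\{-1,1\}^{2s}$, using each vector exactly $2^s$ times. Put
$$
X^*_{ij}=1-2s+\langle b_i,b_j\rangle=1-2\operatorname{Ham}(b_i,b_j),
$$
where $\operatorname{Ham}$ is the Hamming distance. The rank is at most $2s+1$, and $1\le|X^*_{ij}|\le4s$. Condition (LN) holds with $c=3$, since $\tanh(1/2)>1/3$.

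The positive entries form the set $\mathcal D=\{(i,j):b_i=b_j\}$. It is a union of $2^s\times2^s$ diagonal blocks and has mass $m^{-2/3}$. The symmetric matrix $P=f(X^*)$ has row sums at most
$$
e\,m\Big(\frac{1+e^{-2}}2\Big)^{2s}\le e\sqrt m,
$$
so $\|P\|\le e\sqrt m$.

*The empirical loss.* Let $\operatorname{av}$ denote the average over entries, $J$ the all-ones matrix, and $\Psi(x)=\log(1+e^x)$. Put $\beta=\lambda m$, and define $L$ by $f(-L)=\beta$. For $C_1$ large enough, $12\le L\le\gamma$. We have $\mathbb E\mathcal L_n(X)=\operatorname{av}\Psi(X)-\langle P,X\rangle/m^2$. Let
$$
W=\sup_{\|X\|_*\le3Lm}\big|\mathcal L_n(X)-\operatorname{av}\Psi(X)\big| .
$$
With $E_\omega$ denoting the matrix units, symmetrization and contraction give
$$
\mathbb EW\le\frac{3eL}{\sqrt m}+\frac{12Lm}n\,\mathbb E\Big\|\sum_{i\le n}\xi_iE_{\omega_i}\Big\| .
$$
The last expectation is nondecreasing in the number of terms. It is therefore at most twice its value for a Poisson number of terms with mean $m^2=2n$. In that case the entries are i.i.d. and centred, with fourth moment $4$, so (L) applies. Hence $\mathbb EW\le CL/\sqrt m\le C\beta L/C_1$.

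For $C_1$ large enough, the event $W\le\beta L/160$ has probability at least $1/2$. We work on this event.

*The minimizer.* Write $X=\hat X^{nu\text{-}pen}$. Comparison with the feasible matrix $-LJ$ gives
$$
\beta\|X\|_*/m\le\Psi(-L)+W+\beta L\le3\beta L,
$$
because $\Psi(-L)\le2\beta$. So $X$ lies in the ball that defines $W$.

Put $\Delta=X+LJ$ and $\varphi(t)=\Psi(-L+t)-\Psi(-L)-\beta t\ge0$. The same comparison now gives
$$
\operatorname{av}\varphi(\Delta)+\beta\Big(\frac{\|X\|_*}m+\operatorname{av}X\Big)\le2W\le\frac{\beta L}{80}.\tag{9}
$$
Since $\varphi''\ge\beta/6$ on $[-1,1]$, convexity yields $\varphi(t)\ge\beta(|t|-1)/6$. With $Q=I-J/m$, the pinching inequality gives $\|X\|_*\ge\|Q\Delta Q\|_*+m|\operatorname{av}X|$. Both terms on the left of (9) are thus nonnegative, and
$$
\operatorname{av}|\Delta|\le1+\frac{6L}{80},\qquad\frac{\|Q\Delta Q\|_*}m\le\frac L{80}.
$$

A matrix of signs supported on $\mathcal D$ has operator norm at most $2^s$. By duality, the average of $|(Q\Delta Q)_{ij}|$ over $\mathcal D$ is at most $\|Q\Delta Q\|_*/m$. Each entry of $\Delta-Q\Delta Q$ is a row mean of $\Delta$, plus a column mean, minus the overall mean. Since $\mathcal D$ has equally many entries in every row and column,
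$$
\frac1{|\mathcal D|}\sum_{\mathcal D}|\Delta_{ij}|\le\frac L{80}+3\operatorname{av}|\Delta|\le\frac{19L}{80}+3\le\frac L2 .
$$
So $X_{ij}=\Delta_{ij}-L$ is negative on at least half of $\mathcal D$. By (1), the expected excess risk is at least $\frac14\tanh(1/2)\,m^{-2/3}\ge m^{-2/3}/10$. $\square$

### A.7 Proof of Proposition 2

We use a matrix version of the sparse construction of Massart and Nédélec (2006). Put $b=\lfloor\frac12\log m\rfloor$ and $K=\lfloor m/b\rfloor$. Form $K$ disjoint groups of $b$ columns. Let $l_j\in[K]$ be the group of column $j$, with $l_j=0$ for leftover columns.

For $\theta$ uniform on $[K]^m$, let $P_{ij}=3/4$ if $l_j=\theta_i$, and $P_{ij}=1/4$ otherwise. The Bayes classifier is the sign of the matrix $1-2(\theta_i-l_j)^2$, whose rank is at most $3$.

Two values of $\theta$ that differ only in coordinate $i$ give sample laws at Kullback–Leibler divergence $(b/2)\log3\le0.28\log m$. By Fano's inequality, for large $m$, every estimator of $\theta_i$ errs with probability at least $1/2$, even given the other coordinates.

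A classifier that differs from $\eta^*$ in fewer than $b$ entries of row $i$ determines $\theta_i$. Each row therefore has at least $b/2$ disagreements in expectation. By (1), the average excess risk is at least
$$
\frac b{4m}\ge\frac{\log m}{10m}=\frac{d\log m}{40n}.\qquad\square
$$
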